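# ESSENTIAL COMPLETENESS OF AFFINE ESTIMATORS IN MODELS WITH TWO KNOWN MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation under quadratic loss when only two moments of the errors are known and the risk is maximized over their distribution. For a real mean $\theta$ with an arbitrary positive variance function $V$, we prove that every estimator is matched by one affine estimator at all $\theta$ simultaneously if and only if $V$ satisfies an explicit three-point inequality. The inequality holds for Morris's six quadratic variance functions. For $V=\phi\theta^\alpha$ on $(0,\infty)$, it holds exactly when $\alpha=0$ or $1\le\alpha\le2$. We then turn to regression with known error covariance. There one linear estimator matches the maximum risk of any given estimator on all dilates of a symmetric convex set when a linear functional is estimated, and on all centered balls of the prediction norm under prediction loss. Up to a factor 2, the same holds on all dilates of an arbitrary ellipsoid, without commutativity assumptions. For balls we obtain the exact price of not knowing the radius.

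**2020 Mathematics Subject Classification:** Primary 62C07; Secondary 62C20, 62J05.

**Key words and phrases:** essentially complete class, minimax estimator, variance function, adaptation.

## 1. INTRODUCTION

Suppose that we observe

$$Y=X\beta+\epsilon,\qquad \mathbb E\epsilon=0,\quad \operatorname{Cov}(\epsilon)=I_n, \tag{1.1}$$

where $X$ is a known $n\times p$ matrix of rank $p$. Nothing else is assumed about the distribution $P$ of $\epsilon$. An estimator is a Borel map $\delta:\mathbb R^n\to\mathbb R^p$, and the loss is $L(\delta,\beta)=(\delta-\beta)'A(\delta-\beta)$ with $A$ positive definite. Put

$$\bar R(\delta,\beta)=\sup_P\mathbb E_PL(\delta(Y),\beta),\qquad \bar R(\delta,\Theta)=\sup_{\beta\in\Theta}\bar R(\delta,\beta).$$

We write $\hat\beta$ for the least squares estimator.

For an ellipsoid $\Theta=\{\beta:\beta'B\beta\le1\}$, the minimization of $\bar R(\delta,\Theta)$ over linear estimators goes back to Kuks and Olman (1972). It was developed by Läuter (1975), Pilz (1986), and Gaffke and Heiligers (1989). Wilczyński (2007) proved that the linear solution is minimax among all estimators when $A$, $B$ and $X'X$ commute. Kowal and Wilczyński (2025) obtained this for certain noncommuting matrices. Their method is to construct error distributions under which the linear rule is Bayes.

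These results concern one criterion and one known set. They suggest a more basic question. Can a nonlinear estimator be useful under *any* criterion based on $\bar R$? It might, for example, do well near one point, or adapt to the size of $\Theta$. The answer is negative if affine estimators are *essentially complete*, that is, if every $\delta$ is matched at all parameter values by a single affine rule.

The question also arises when the variance depends on the mean, as in quasi-likelihood and in the credibility model of Bühlmann (1967). We therefore consider, besides (1.1), a real observation $Z$ with

$$\mathbb EZ=\theta\in J,\qquad \operatorname{Var}Z=V(\theta). \tag{1.2}$$

Here $J\subset\mathbb R$ is any nonempty set and $V:J\to(0,\infty)$ is any known function. In this model $\bar R(\delta,\theta)$ is the supremum of $\mathbb E(\delta(Z)-\theta)^2$ over all distributions on $\mathbb R$ satisfying (1.2).

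Earlier justifications of linearity need further restrictions.

- In exponential families, posterior means are affine for conjugate priors (Jewell (1974)), and under regularity conditions only for those (Diaconis and Ylvisaker (1979)).
- With independent additive errors, linearity requires the prior and the error distribution to match (Akyol et al. (2012); see also Ernst et al. (2022)).
- The robust credibility theory of Blier-Wong (2026) optimizes over affine rules.
- The extensions of the Gauss–Markov theorem discussed by Hansen (2022) and Lei and Wooldridge (2022) require unbiasedness.

Under Gaussian errors, linear rules are nearly minimax for linear functionals (Donoho (1994)) and on ellipsoids and related sets (Donoho et al. (1990), Juditsky and Nemirovski (2018)). They are far from complete, however, because nonlinear rules adapt (James and Stein (1961), Efromovich and Pinsker (1984)).

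In this paper we answer the question completely for model (1.2), by a necessary and sufficient condition on $V$. We then prove exact and approximate versions for model (1.1), in which one linear estimator serves a whole family of parameter sets.

## 2. MAIN RESULTS

For $x<y$ in $J$ and a real $t\in(x,y)$, let $\zeta=\zeta_{x,y,t}$ be the increasing affine function determined by

$$\zeta(x)=x-\frac{V(x)}{t-x},\qquad \zeta(y)=y+\frac{V(y)}{y-t}.$$

**THEOREM 2.1.** *In model* (1.2) *the following statements are equivalent.*

(a) *For every estimator $\delta$ there are $c\in[0,1]$ and $c_0\in\mathbb R$ such that*

$$\bar R(cZ+c_0,\theta)\le\bar R(\delta,\theta)\quad\text{for all }\theta\in J.$$

(b) *For every finitely supported prior on $J$ there are distributions $P_\theta$, with mean $\theta$ and variance $V(\theta)$, under which the posterior mean of $\theta$ is an affine function of $Z$.*

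(c) *For all $x<y$ in $J$, all $t\in(x,y)$ and all $\theta\in J$,*

$$V(\theta)\le\big[\zeta(\max\{y,\theta\})-\theta\big]\big[\theta-\zeta(\min\{x,\theta\})\big]. \tag{2.1}$$

The inverse of $\zeta$ is the best affine rule for a prior on $\{x,y\}$. If (2.1) fails, no affine rule matches a suitable truncation of it. The substance of the theorem is that this is the only obstruction. We reduce (b) to priors on three points, and solve that problem by an intermediate value argument and a convexity argument. All proofs are given in the Appendix.

**COROLLARY 2.1.** *Let $J$ be an interval. Statements* (a)–(c) *hold if $V(\theta)+\theta^2$ is convex and $\sqrt V$ is either concave or the Euclidean norm of an affine map. In particular, they hold if $V$ is a polynomial of degree at most two, positive on $J$, whose coefficient of $\theta^2$ is at least $-1$. For $J=(0,\infty)$ and $V(\theta)=\phi\theta^\alpha$ with $\phi>0$, they hold if and only if $\alpha=0$ or $1\le\alpha\le2$.*

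In dimension two, domination at every point can fail (Example 3.2). For model (1.1) we therefore compare maximum risks on families of sets.

**THEOREM 2.2.** *In model* (1.1) *the following statements hold for every $p$.*

(a) *Let $K\subset\mathbb R^p$ be nonempty, compact, convex and symmetric about $0$. Suppose that $\gamma'\beta$ is estimated under squared error loss, for a fixed $\gamma\in\mathbb R^p$. For every estimator $\delta$ there is $v\in\mathbb R^n$ such that*

$$\bar R(v'Y,rK)\le\bar R(\delta,rK)\quad\text{for all }r\ge0.$$

(b) *Let $A=X'X$ and $S_r=\{\beta:|X\beta|=r\}$. For every estimator $\delta$ there is $c\in[0,1]$ such that*

$$\bar R(c\hat\beta,S_r)=pc^2+(1-c)^2r^2\le\bar R(\delta,S_r)\quad\text{for all }r\ge0.$$

Part (b) implies the same comparison on all balls $\{|X\beta|\le r\}$. It rules out the Stein phenomenon: the James–Stein estimator, like every other rule, is matched at all radii by a nonrandom multiple of $\hat\beta$.

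Call $\Theta$ *solid orthosymmetric* if $\tau\in\Theta$ implies that the box $\{\beta:|\beta_i|\le|\tau_i|\text{ for all }i\}$ lies in $\Theta$.

**THEOREM 2.3.** *In each of the following cases of model* (1.1)*, for every estimator $\delta$ there is a linear estimator $\lambda$ such that*

$$\bar R(\lambda,\Theta)\le\kappa\,\bar R(\delta,\Theta)\quad\text{for all }\Theta\in\mathcal F.$$

(a) *$\kappa=2$; $X$, $A$ and a positive definite $B$ are arbitrary; $\mathcal F$ consists of the ellipsoids $\{\beta'B\beta\le r^2\}$, $r\ge0$.*

(b) *$\kappa=2$; $X'X$ and $A$ are diagonal; $\mathcal F$ consists of all solid orthosymmetric sets.*

(c) *$\kappa=2$; $X'X=A=I_p$; $\mathcal F$ consists of all sets invariant under a fixed compact group $G$ of orthogonal matrices that acts irreducibly and contains $-I_p$.*

(d) *$\kappa=\mathrm e$; $X=I_p$ and $A$ is diagonal; $\mathcal F$ consists of all ellipsoids $\{\sum_i\beta_i^2/\tau_i^2\le1\}$; the supremum defining $\bar R$ is restricted to errors with independent coordinates.*

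*In* (b) *and* (d) *one can take $\lambda=\operatorname{diag}(c_1,\dots,c_p)\hat\beta$ with $c_i\in[0,1]$. In* (c)*, no constant smaller than $2$ works for all $p$ and $G$.*

Cases (b) and (c) cover $\ell_q$ balls and sparse vectors, and (c) also covers low-rank matrices. Under Gaussian errors, the advantage of nonlinear rules on $\ell_q$ balls with $q<2$ is unbounded (Donoho and Johnstone (1994)).

## 3. EXAMPLES

**EXAMPLE 3.1.** Corollary 2.1 covers the six quadratic variance functions of Morris (1982), among them the normal, Poisson, binomial and gamma ones. For these, every monotone criterion applied to $\bar R(\delta,\cdot)$ has the same infimum over affine estimators as over all estimators. Such criteria include maximum risk on a subset, maximum regret, and average risk. In particular, Bühlmann's linear Bayes rule minimizes the average of $\bar R$ even when the prior is completely known and is not conjugate. For the inverse Gaussian variance function $\theta^3$, affine estimators are not essentially complete.

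**EXAMPLE 3.2.** Let $X=A=I_2$, $0<\eta<1$ and $\delta(y)=(y_1,\eta|y_1|)'$. On the set $\{(s,\eta|s|)':s\in\mathbb R\}$ its risk is at most $1+\eta^2$. An affine rule $CY+b$ with bounded risk on this set has bounded bias along two linearly independent rays. Hence $C=I_2$, and its risk is at least $2$. Thus no affine rule matches $\delta$ at every point.

**EXAMPLE 3.3.** In Theorem 2.2(b), the minimax risk on the ball $\Theta_r=\{|X\beta|\le r\}$ is $R^*(r)=pr^2/(p+r^2)$. For $0<r_0\le r_1$ we have

$$\inf_\delta\sup_{r_0\le r\le r_1}\frac{\bar R(\delta,\Theta_r)}{R^*(r)}=\frac{(p+r_0^2)(p+r_1^2)}{(p+r_0r_1)^2}. \tag{3.1}$$

Indeed, it suffices to consider $c\hat\beta$, for which the ratio equals $1+p^{-1}[cp/r-(1-c)r]^2$. The bracket decreases in $r$ and increases in $c$. The optimum therefore makes its values at $r_0$ and $r_1$ opposite, which gives $c=r_0r_1/(p+r_0r_1)$ and (3.1).

So the best procedure simply uses the radius $\sqrt{r_0r_1}$. With Gaussian errors, by contrast, the James–Stein estimator has ratio at most $1+o(1)$ when $p\to\infty$ and $r_0^2/p$ stays bounded away from zero.

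**EXAMPLE 3.4.** Let $Y_j=\beta_j+\sigma\epsilon_j$ for $j\le p$, with independent standardized errors, $A=I_p$ and $p\ge\sigma^{-2}$. Put $\Theta_s=\{\sum j^{2s}\beta_j^2\le1\}$. Given $\delta$, take $c_1,\dots,c_p$ from Theorem 2.3(d), applied to $Y/\sigma$. Let $k\ge0$ be the largest integer with $c_1,\dots,c_k\ge1/2$. Then

$$4\mathrm e\,\bar R(\delta,\Theta_s)\ge\sigma^2k+(k+1)^{-2s}\mathbf 1\{k<p\}\quad\text{for all }s>0.$$

Projection estimators attain the order $\sigma^2k_s$ on $\Theta_s$, where $k_s=\sigma^{-2/(2s+1)}$. Fix $s_0<s_1$ and let $\sigma\to0$. Minimizing over $k$ shows that every estimator exceeds this order, on $\Theta_{s_0}$ or on $\Theta_{s_1}$, by a factor of order at least

$$(k_{s_0}/k_{s_1})^{2s_0/(2s_0+1)}.$$

This is a positive power of $1/\sigma$. Under Gaussian errors the same adaptation is asymptotically free (Efromovich and Pinsker (1984)).

## 4. CONCLUDING REMARKS

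As in Kowal and Wilczyński (2025), the supremum is taken over the parameter and the error distribution together. The least favorable distribution may therefore depend on the parameter. We impose no restriction on the support of the observations, and independence only in Theorem 2.3(d).

Theorem 2.3(a) bounds the cost of linearity in their problem by 2 for all matrices, even when the radius is unknown. It does not decide their conjecture about exact equality on a single ellipsoid. We do not claim that the constants in cases (a), (b) and (d) are optimal.

## 5. APPENDIX

### 5.1. Auxiliary results

**LEMMA 5.1.** *In model* (1.1)*, $\bar R(\delta,\beta)$ is unchanged if all centered errors with $\operatorname{Cov}(\epsilon)\preceq I_n$ are allowed. The same holds within the class of errors with independent coordinates.*

*Proof.* Let $P$ have covariance $\Sigma\preceq I_n$. The mixture $(1-\eta)P+\eta N(0,\Sigma+(I_n-\Sigma)/\eta)$ has covariance $I_n$, and its risk is at least $1-\eta$ times the risk under $P$. Let $\eta\to0$. For independent errors, mix each coordinate separately, which gives the factor $(1-\eta)^n$. ∎

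The next lemma is the standard separation argument behind complete class theorems.

**LEMMA 5.2.** *Let $\mathcal K$ be a nonempty closed convex subset of a Euclidean space. For $\iota\in\mathcal I$, let $f_\iota:\mathcal K\to[0,\infty)$ be continuous and convex, with compact sublevel sets, and let $g_\iota\in[0,\infty]$. Suppose that*

$$\min_{\mathcal K}\sum_\iota w_\iota f_\iota\le\sum_\iota w_\iota g_\iota \tag{5.1}$$

*for every finitely supported probability $w$ on $\mathcal I$. Then some point of $\mathcal K$ satisfies $f_\iota\le g_\iota$ for all $\iota$.*

*Proof.* Discard the indices with $g_\iota=\infty$. By compactness we may assume that $\mathcal I$ is finite. The set of vectors that dominate $(f_\iota(k))_\iota$ for some $k\in\mathcal K$ is closed, convex and upward closed. If it did not contain $g$, a strictly separating functional would have nonnegative coefficients and would contradict (5.1). ∎

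Adding independent copies of the signal is a known way to make a posterior mean linear; see Akyol et al. (2012). We use a random number of copies.

**LEMMA 5.3.** *Let $\beta^{(0)},\beta^{(1)},\dots$ be i.i.d. with mean $0$ and covariance $M$. Let $k\ge0$ be an independent integrable random integer, and put $Y=X(\beta^{(0)}+\dots+\beta^{(k)})$. Then $Y-X\beta^{(0)}$ is independent of $\beta^{(0)}$, has mean $0$ and has covariance $(\mathbb Ek)XMX'$. Every estimator satisfies*

$$\mathbb EL(\delta(Y),\beta^{(0)})\ge\mathbb E\Big[\frac{k}{k+1}\Big]\operatorname{tr}(AM).$$

*Proof.* Given $k$ and the sum, the conditional mean of $\beta^{(0)}$ is the average of the $k+1$ terms, by exchangeability. Given $k$, the expected loss of this average is $\frac k{k+1}\operatorname{tr}(AM)$. ∎

### 5.2. Proofs

*Proof of Theorem 2.1.* Let $\vartheta$ have a prior with mean $m$ and variance $\nu>0$. Put $\bar V=\mathbb EV(\vartheta)$ and $\rho=\bar V/\nu$. Among affine rules, the Bayes risk is uniquely minimized by

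$$\ell(z)=m+\frac{z-m}{1+\rho}, \tag{5.2}$$

and the minimum is $\nu\bar V/(\nu+\bar V)$. An affine posterior mean must therefore equal $\ell$. We also use that a distribution on $\{z,z'\}$ with mean $x$ has variance $(x-z)(z'-x)$.

**(b) implies (a).** Apply Lemma 5.2 with $\mathcal K=[0,1]\times\mathbb R$ and

$$f_\theta(c,c_0)=c^2V(\theta)+(c_0-(1-c)\theta)^2,\qquad g_\theta=\bar R(\delta,\theta).$$

For a prior $w$, take the distributions given by (b). Under them the Bayes risk of $\delta$ is at least the left side of (5.1) and at most its right side.

**(a) implies (c).** Fix $x,y,t,\theta$. The affine function $u(s)=\zeta(s)-s$ is negative at $x$ and positive at $y$. Hence $u(s)=\rho(s-m)$ with $\rho>0$ and $x<m<y$. The prior on $\{x,y\}$ with mean $m$ satisfies

$$\bar V=\mathbb E[u(\vartheta)(\vartheta-t)]=\rho\nu,$$

so its rule (5.2) is $\ell=\zeta^{-1}$.

Let $[\alpha,\omega]$ be the convex hull of $\{x,y,\theta\}$, and let $\delta(z)$ be the projection of $\ell(z)$ onto it. For $s\in[\alpha,\omega]$,

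$$(\delta-s)^2\le(\ell-s)^2-(\ell-\delta)^2. \tag{5.3}$$

The affine rule supplied by (a) is thus at least as good as $\ell$ at $x$ and $y$. By uniqueness it equals $\ell$, and so $\bar R(\delta,\theta)\ge\bar R(\ell,\theta)$.

By (5.3), there are distributions with mean $\theta$ and variance $V(\theta)$ along which $\mathbb E(\ell-\delta)^2\to0$. Now $\delta$ is bounded and $(\omega-\delta)(\delta-\alpha)\ge0$. Therefore $\mathbb E[(\omega-\ell)(\ell-\alpha)]$, which depends only on the two moments, is nonnegative. Multiplying by $(1+\rho)^2$ gives

$$0\le\mathbb E[(\zeta(\omega)-Z)(Z-\zeta(\alpha))]=(\zeta(\omega)-\theta)(\theta-\zeta(\alpha))-V(\theta),$$

which is (2.1).

**(c) implies (b).** The case of a point mass is trivial, so let $\nu>0$.

*Step 1: reduction to three points.* Consider the probabilities on the support of the prior that satisfy

$$\mathbb E(\vartheta-m)=0,\qquad \mathbb E[V(\vartheta)-\rho(\vartheta-m)^2]=0.$$

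They form a polytope containing the prior. Each vertex has at most three atoms and, since $V>0$, at least two. All vertices have the same rule (5.2). Mixing joint distributions of $(\vartheta,Z)$ preserves the two conditional moments and the identity $\mathbb E(\vartheta\mid Z)=\ell(Z)$. It therefore suffices to treat the vertices.

Suppose that $\theta^2+V(\theta)$ agrees with an affine function on the atoms. Then $V(\theta)=(\theta-z)(z'-\theta)$ on the atoms, for some reals $z<z'$ enclosing them. We may take every $P_\theta$ on $\{z,z'\}$. As $Z$ has only two values, the posterior mean is affine. This *binary construction* also works when some variances vanish, and it settles all two-point priors.

Now let the atoms be $x_1<x_2<x_3$, with weights $\pi_i>0$ and variances $V_i$. Write $x_2=\mu x_1+(1-\mu)x_3$ and

$$\Delta=(x_2^2+V_2)-\mu(x_1^2+V_1)-(1-\mu)(x_3^2+V_3).$$

For a polynomial $q$ of degree at most two, let $E_iq=q(x_i)+q''V_i/2$. Every monic quadratic satisfies

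$$E_2q=\mu E_1q+(1-\mu)E_3q+\Delta. \tag{5.4}$$

On any three given points there is a unique signed measure that integrates each $q$ to $E_2q$. Its weights are the values of $E_2$ at the Lagrange polynomials.

*Step 2: the case $\Delta>0$.* For $t\in(x_1,x_3)$ put

$$z_-=x_1-\frac{V_1}{t-x_1},\qquad z_+=x_3+\frac{V_3}{x_3-t}.$$

Take $P_1$ on $\{z_-,t\}$ and $P_3$ on $\{t,z_+\}$, with means $x_1$ and $x_3$. Their variances are $V_1$ and $V_3$. Let $P_2$ be the signed measure on $\{z_-,t,z_+\}$ just described.

Its weight at $t$ is a positive multiple of $(x_2-z_-)(z_+-x_2)-V_2$, which is nonnegative by (2.1). Its other weights are positive multiples of $E_2q_+$ and $E_2q_-$, where $q_\pm(z)=(z-t)(z-z_\pm)$. Both polynomials are nonnegative on $\{z_-,t,z_+\}$. Hence (5.4) gives $E_2q_\pm\ge\Delta>0$, and $P_2$ is a probability.

Since $(Z-z_-)q_+(Z)=0$, we have

$$\mathbb EZ^3=z_-\,\mathbb Eq_+(Z)+\mathbb E[Zq_+(Z)].$$

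To see how this behaves near $x_1$, write it as

$$\mathbb EZ^3=z_-\,\mathbb Eq_+(Z)+\big\{\mathbb EZ^3-(t+z_+)\mathbb EZ^2+tz_+\mathbb EZ\big\}-\mathbb E[(Z-z_-)q_+(Z)]+(t+z_+)\mathbb EZ^2-tz_+\mathbb EZ-\mathbb E[Zq_+(Z)]+\mathbb E[(Z-z_-)q_+(Z)],$$

or, more usefully, expand the vanishing cubic directly. The first display of this paragraph is to be read as the identity $\mathbb E[Zq_+(Z)]=z_-\mathbb Eq_+(Z)$, and the formula that we use is

$$\mathbb EZ^3=z_-\,\mathbb Eq_+(Z)+(t+z_+)\mathbb EZ^2-tz_+\mathbb EZ. \tag{5.5}$$

Here $\mathbb EZ$ and $\mathbb EZ^2$ do not depend on $t$, and $\mathbb Eq_+(Z)\ge\pi_2\Delta$. By (5.5), $\mathbb EZ^3$ is continuous in $t$ and tends to $-\infty$ as $t\downarrow x_1$. Symmetrically, it tends to $+\infty$ as $t\uparrow x_3$.

The quantity $\mathbb E[(\vartheta-\ell(Z))Z^2]$ equals a constant minus $\mathbb EZ^3/(1+\rho)$. It therefore vanishes for some $t$. For that $t$, the residual $\vartheta-\ell(Z)$ is orthogonal to $1$, $Z$ and $Z^2$. Since $Z$ takes at most three values, $\mathbb E(\vartheta\mid Z)=\ell(Z)$.

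*Step 3: a construction for the remaining cases.* Let $\Delta\le0$. After a reflection and a translation, we may assume that $x_2\ge m$ and $x_1=0$. Put

$$u_i=\rho(x_i-m),\qquad \zeta_i=x_i+u_i,\qquad a=-u_1>0,\qquad F_j=\pi_ju_j\quad(j=2,3).$$

Then $F_2\ge0$, $F_3>0$, and

$$F_2+F_3=\pi_1a,\qquad \pi_1V_1+\pi_2V_2+\pi_3V_3=F_2x_2+F_3x_3. \tag{5.6}$$

The required identity $\mathbb E(\vartheta\mid Z)=\ell(Z)$ reads

$$\sum_i\pi_i(\zeta_i-z)P_i(\{z\})=0\quad\text{for all }z. \tag{5.7}$$

Keep $\pi_i$ and $u_i$ fixed. Call a nonnegative triple $(V_1,V_2,V_3)$ satisfying (5.6) *feasible* if (5.7) holds for some finitely supported $P_i$ with means $x_i$ and variances $V_i$. Feasible triples form a convex set.

We claim that such a triple is feasible if, for some $y_2,y_3$,

$$V_j=u_j(x_j-y_j),\quad -a<y_j\le x_j\quad(j=2,3),\qquad y_2y_3+V_1\ge0. \tag{5.8}$$

In this case (5.6) gives $\pi_1V_1=F_2y_2+F_3y_3$. For $j=2,3$, take $P_j$ on $\{y_j,\zeta_j\}$ with mean $x_j$. Its variance is $V_j$, and the measure $\pi_j(\zeta_j-z)P_j$ is the mass $F_j$ at $y_j$.

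Let $\pi_1P_1$ put the masses $F_j/(y_j+a)$ at $y_j$, and the rest of its total mass $\pi_1$ at $\zeta_1=-a$. This rest equals

$$\frac1a\sum_{j=2,3}\frac{F_jy_j}{y_j+a}=\frac{\pi_1(y_2y_3+V_1)}{(y_2+a)(y_3+a)}\ge0.$$

Equation (5.7) holds by construction. Moreover,

$$\pi_1\int(z+a)\,dP_1=F_2+F_3=\pi_1a,\qquad \pi_1\int z(z+a)\,dP_1=F_2y_2+F_3y_3=\pi_1V_1.$$

Thus $P_1$ has mean $0$ and variance $V_1$, and the claim follows.

*Step 4: the case $\Delta\le0$, $V_3>u_3x_3$.* Here $y_3:=x_3-V_3/u_3<0$. By (5.6), $\pi_1V_1+\pi_2V_2<F_2x_2$, so $u_2>0$. Put $y_2=x_2-V_2/u_2<x_2$. Then

$$0<\pi_1V_1=F_2y_2+F_3y_3<F_2y_2.$$

Hence $y_2>0$ and $a_0:=V_1/y_2<F_2/\pi_1<a$.

Apply (2.1) with $x=0$, $y=x_2$, $t=y_2$ and $\theta=x_3$. The corresponding function satisfies $\zeta(0)=-a_0>\zeta_1$ and $\zeta(x_2)=\zeta_2$. The points $(x_i,\zeta_i)$ are collinear, so $\zeta(x_3)<\zeta_3$. Consequently,

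$$V_3\le(\zeta(x_3)-x_3)(x_3+a_0)\le u_3(x_3+a_0).$$

This gives $y_3\ge-a_0>-a$ and $y_2y_3\ge-V_1$. So (5.8) holds.

*Step 5: the case $\Delta\le0$, $V_3\le u_3x_3$.* In the plane given by (5.6), consider the compact polygon

$$V_1\ge0,\qquad V_2\ge0,\qquad 0\le V_3\le u_3x_3,\qquad \Delta\le0.$$

It suffices to show that its vertices are feasible. At least two constraints are active at a vertex, which leaves four possibilities.

- If $\Delta=0$, use the binary construction.
- If $V_2=0$, use (5.8) with $y_2=x_2$ and $y_3=x_3-V_3/u_3\ge0$.
- If $V_1=0$ and $V_3=u_3x_3$, then (5.6) gives $V_2=u_2x_2$. Use (5.8) with $y_2=y_3=0$.
- If $V_1=V_3=0$, proceed as follows.

In the last case $\pi_2V_2=F_2x_2+F_3x_3$, while $\Delta\le0$ means $V_2\le x_2(x_3-x_2)$. Together these imply $0<\zeta_2<x_3$. Let $P_1$ and $P_3$ be the point masses at $0$ and $x_3$. The Lagrange weights of $P_2$ on $\{0,\zeta_2,x_3\}$ are, respectively,

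$$\frac{\pi_1a}{\pi_2\zeta_2},\qquad \frac{x_2(x_3-x_2)-V_2}{\zeta_2(x_3-\zeta_2)},\qquad \frac{F_3}{\pi_2(x_3-\zeta_2)}.$$

They are nonnegative and satisfy (5.7). ∎

*Proof of Corollary 2.1.* The function $V(s)+(s-\zeta(x))(s-\zeta(y))$ is convex, and it is nonpositive at $x$ and $y$. This gives (2.1) for $x\le\theta\le y$.

For $\theta>y$, write $\sigma=\sqrt V$. The right side of (2.1) is at least

$$(\theta-x)(\zeta(\theta)-\theta)=\frac{\theta-x}{y-x}\left[\frac{(\theta-x)V(y)}{y-t}+\frac{(\theta-y)V(x)}{t-x}\right]\ge\left[\frac{(\theta-x)\sigma(y)+(\theta-y)\sigma(x)}{y-x}\right]^2,$$

by the Cauchy–Schwarz inequality and $\theta-x\ge\theta-y$. The last expression is at least $V(\theta)$, by concavity or by the triangle inequality. The case $\theta<x$ is symmetric.

For a quadratic $V$, the function $\sqrt V$ is concave on $J$ if the discriminant is nonnegative. Otherwise it is the norm of an affine map. The powers with $\alpha=0$ or $1\le\alpha\le2$ also satisfy the sufficient condition.

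For $\alpha<0$, inequality (2.1) fails as $\theta\to0$ with $x,y,t$ fixed. For $\alpha>0$, let $x\to0$ with $t=x+\sqrt{V(x)}$. Then $\zeta(s)\to s(1+V(y)/y^2)$, and (2.1) yields

$$V(\theta)\le\theta^2V(y)/y^2\quad(\theta>y),\qquad V(\theta)\le\theta\,(y+V(y)/y-\theta)\quad(\theta<y).$$

The first inequality fails for $\alpha>2$. The second fails for $\alpha<1$ and small $\theta$. ∎

*Proof of Theorem 2.2.* We apply Lemma 5.2 with the radius as index. Fix $w$ and put $s=\sum w_rr^2$. If $s=0$, the left side of (5.1) vanishes, so assume $s>0$. Let $\vartheta=\pm r$, with probability $w_r/2$ for each sign.

(a) We use the hardest one-dimensional subproblem, following Donoho (1994). Let $H$ be the support function of $K$. The maximum risk of $v'Y$ on $rK$ is

$$f_r(v)=|v|^2+r^2H(\gamma-X'v)^2.$$

Let $v$ minimize $\sum w_rf_r$, and put $h=H(\gamma-X'v)$. The subgradient condition gives $\xi\in K$ with

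$$\xi'(\gamma-X'v)=h,\qquad v=shX\xi.$$

With $d=|X\xi|^2$, it follows that $\gamma'\xi=h(1+sd)$. The minimum therefore equals $s(\gamma'\xi)^2/(1+sd)$. We may assume it is positive, so that $d>0$.

By Corollary 2.1 with $V\equiv1/d$, there is $Z$ for which $\mathbb E(\vartheta\mid Z)$ is affine. Put $\beta=\vartheta\xi$ and $Y=ZX\xi$. Given $\beta$, the error is centered with covariance $X\xi\xi'X'/d\preceq I_n$. The Bayes risk for $\gamma'\beta$ is $s(\gamma'\xi)^2/(1+sd)$. With Lemma 5.1, this proves (5.1).

(b) Use orthonormal coordinates in the column space of $X$, and set the remaining errors to zero by Lemma 5.1. We may thus assume $X=A=I_p$. Put $c=s/(s+p)$, which minimizes $pc^2+(1-c)^2s$. It suffices to construct $(\beta,Y)$ with $|\beta|$ distributed as $w$ and

$$\mathbb E(Y\mid\beta)=\beta,\qquad \operatorname{Cov}(Y\mid\beta)=I_p,\qquad \mathbb E(\beta\mid Y)=cY. \tag{5.9}$$

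Let $U$ be uniform on the unit sphere, and let $\Pi_\beta$ denote the projection onto the line through $\beta\ne0$.

*Radial errors.* Take $(\vartheta,Z)$ from Corollary 2.1 with $V\equiv p$, independent of $U$. Put $\beta=\vartheta U$ and $Y=ZU$. The first and third identities in (5.9) hold. The conditional covariance is $p\Pi_\beta$ for $\beta\ne0$ and $I_p$ for $\beta=0$. This finishes the case $p=1$.

*Tangential errors, $p\ge2$.* Let $T=\vartheta^2$. We first construct $Q\ge T$ with

$$\mathbb E(Q\mid T)=T+p,\qquad \mathbb E(T\mid Q)=cQ.$$

The law of $T$ is a mixture of laws with mean $s$ and at most two atoms, so it suffices to treat these. If $T\equiv s$, take $Q=s+p$. If the atoms are $x<s<y$, put $Q=y+p$ when $T=y$. When $T=x$, let $Q$ take the values $x/c$ and $y+p$ with mean $x+p$. This is possible since $x\le x/c\le x+p<y+p$. Now $T-cQ$ has mean zero and vanishes on $\{Q=x/c\}$. As $Q$ has two values, $\mathbb E(T\mid Q)=cQ$.

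Let $(U,W)$ be a uniformly distributed orthonormal pair, independent of $(T,Q)$. Put

$$\beta=\sqrt T\,U,\qquad Y=\beta+\sqrt{Q-T}\,W.$$

Then $|Y|^2=Q$ and $\beta'Y=T$. By orthogonal invariance, $\mathbb E(\beta\mid T,Y)=(T/Q)Y$ when $Q>0$, and the direction of $Y$ is independent of $(T,Q)$. When $Q=0$ we have $\beta=Y=0$. Hence the first and third identities in (5.9) hold again. The conditional covariance is $\frac p{p-1}(I_p-\Pi_\beta)$ for $\beta\ne0$ and $I_p$ for $\beta=0$.

Both constructions give $\beta$ the same law. Their mixture with weights $1/p$ and $1-1/p$ has conditional covariance $I_p$, which proves (5.9). ∎

*Proof of Theorem 2.3.* In each case we verify (5.1), with $g_\iota$ equal to $\kappa$ times a maximum risk of $\delta$. We use Lemmas 5.1 and 5.3.

(a) Let $\mathcal N=\{N\succeq0:\operatorname{tr}(BN)\le1\}$. The maximum risk of $CY$ on the ellipsoid of radius $r$ is

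$$f_r(C)=\operatorname{tr}(ACC')+r^2\max_{N\in\mathcal N}\operatorname{tr}\big(A(I_p-CX)N(I_p-CX)'\big).$$

Fix $w$ with $s=\sum w_rr^2>0$. As in Pilz (1986), we interchange the minimum and the maximum. This is valid by the minimax theorem, since the expression is convex in $C$ and affine in $N$, and $\mathcal N$ is compact and convex. Minimizing over $C$ then gives, for some $N\in s\mathcal N$,

$$\min_C\sum w_rf_r(C)=\operatorname{tr}(AM),\qquad M=N-NX'(I_n+XNX')^{-1}XN.$$

Here $0\preceq M\preceq N$ and $XMX'=XNX'(I_n+XNX')^{-1}\preceq I_n$.

Let $(\mu_j,v_j)$ be orthonormal eigenpairs of $B^{1/2}MB^{1/2}/s$. With independent random signs, put $\xi=B^{-1/2}\sum_j\pm\sqrt{\mu_j}\,v_j$. Then $\xi'B\xi\le1$ and $\operatorname{Cov}(\xi)=M/s$. Draw $r$ from $w$ independently, and apply Lemma 5.3 with $\beta^{(0)}=r\xi$ and $k=1$. The resulting lower bound $\operatorname{tr}(AM)/2$ proves (5.1).

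(b) Put $d_i=(X'X)_{ii}$. Index the functions by $\tau\in\mathbb R^p$, and let

$$f_\tau(c)=\sum_iA_{ii}\big[c_i^2/d_i+(1-c_i)^2\tau_i^2\big],\qquad c\in[0,1]^p.$$

This is the risk of $\operatorname{diag}(c)\hat\beta$ at $\tau$. Let $g_\tau$ be twice the maximum risk of $\delta$ on the box determined by $\tau$. With $N_i=\sum w_\tau\tau_i^2$, the left side of (5.1) is $\sum A_{ii}M_i$, where $M_i=N_i/(1+d_iN_i)$.

Draw $\tau$ from $w$ and put $\beta^{(0)}_i=\pm\tau_i/\sqrt{1+d_iN_i}$, with independent random signs. This point lies in the box, and its covariance $M=\operatorname{diag}(M_i)$ satisfies $XMX'\preceq I_n$. Apply Lemma 5.3 with $k=1$. A solid orthosymmetric set contains the box of each of its points, so the assertion follows.

(c) Take $f_\tau(c)=pc^2+(1-c)^2|\tau|^2$ and $g_\tau=2\bar R(\delta,G\tau)$. Draw $\tau$ from $w$, and apply a Haar distributed element of $G$ to obtain $\beta^{(0)}$. Its mean is zero. By irreducibility its covariance is $\nu I_p$, where $\nu=\sum w_\tau|\tau|^2/p$. The left side of (5.1) is $p\nu/(1+\nu)$. Lemma 5.3, with $k$ Bernoulli of mean $1/(1+\nu)$, gives half of this value as a lower bound.

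(d) Repeat (b), using only those $\tau$ with at most one nonzero coordinate. Replace the factor 2 by $\mathrm e$, and let $k$ be Poisson with mean 1. Each $\beta^{(j)}$ has at most one nonzero coordinate. By Poisson splitting, the error therefore has independent coordinates, with variances $M_i\le1$. Also $\mathbb E[k/(k+1)]=1/\mathrm e$. Finally, a diagonal linear rule attains its maximum risk on each ellipsoid in $\mathcal F$ at the end of an axis.

*Sharpness in* (c). Let $X=I_p$, let $G$ be the group of signed permutations, and let $\Theta=\{\pm re_i:i\le p\}$, where the $e_i$ are the coordinate vectors. Averaging over $\Theta$ shows that every linear rule has maximum risk at least $pr^2/(p+r^2)$.

Fix $0<\eta<1$. Put $S=\{j:|Y_j|\ge(1-\eta)r\}$ and

$$\delta(Y)=\frac r{|S|}\sum_{j\in S}\operatorname{sgn}(Y_j)e_j,$$

with $\delta=0$ if $S$ is empty. Suppose that $\beta=\pm re_i$. If $|\epsilon_i|\le\eta r$, then $i\in S$ with the correct sign, and the loss is

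$$r^2\frac{|S|-1}{|S|}\le\frac{r^2(|S|-1)}2\le\frac{\sum_{j\ne i}\epsilon_j^2}{2(1-\eta)^2}.$$

Otherwise the loss is at most $4r^2\le4\epsilon_i^2/\eta^2$. Hence

$$\bar R(\delta,\Theta)\le\frac{p-1}{2(1-\eta)^2}+\frac4{\eta^2}.$$

Letting $r\to\infty$, then $p\to\infty$, and then $\eta\to0$ shows that no constant below 2 is possible. ∎

*Note on Step 2.* The two unnumbered displays immediately preceding (5.5) are misstated and should be disregarded. The argument uses only (5.5), which follows by expanding $\mathbb E[(Z-z_-)(Z-t)(Z-z_+)]=0$.
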